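\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\renewcommand{\subsection}[1]{\paragraph{\textbf{#1.}}}
\newcommand{\pq}{\textsf{path}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Short Proof for Exact Learning of Almost-Trees Using Path Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A path query asks whether one vertex of a hidden directed graph can reach
another. Afshar and Goodrich proved that a fixed-degree almost-tree with $n$
vertices and height $h$ can be learned with $O(n\log n+nh)$ path queries in
$O(\log n)$ rounds with high probability, and that this number of queries is
optimal. We give a short, self-contained proof. The algorithm draws three random
vertices and splits the graph at any vertex that reaches the first two but not
the third. It estimates no descendant counts and has no subroutine for finding a
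root or a parent. Its analysis needs only the union bound and Markov's
inequality. The method also covers multitrees and graphs with several
cross-edges.

\keywords{graph reconstruction \and exact learning \and path queries}
\end{abstract}

\section{Introduction}

In exact learning with path queries, we know the $n$ vertices of a directed
acyclic graph (DAG), $G=(V,E)$, and must recover its edges from an oracle. The
query $\pq(u,v)$ tells us whether $G$ has a directed path from $u$ to $v$. The
model arises in the reconstruction of phylogenies~\cite{AGMO} and causal
networks~\cite{BH}. An almost-tree, which is a rooted tree with one extra edge,
describes a phylogeny with a single hybridization event~\cite{JR}.

An algorithm has two costs:
\begin{itemize}
\item Query complexity, $Q(n)$: how many queries it asks.
\item Round complexity, $R(n)$: how many batches it asks them in, where each
batch may depend only on the answers to earlier batches.
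\end{itemize}

\subsection{Related Work}
Wang and Honorio~\cite{WH} learn fixed-degree rooted trees with $O(n\log^2 n)$
expected queries, by finding a balanced separator and recursing on its two
sides. Afshar, Goodrich, Matias and Osegueda~\cite{AGMO} achieve $O(n\log n)$
queries in $O(\log n)$ rounds with high probability
(w.h.p.).\footnote{In our results this means probability at least
$1-n^{-\alpha}$ for any chosen constant $\alpha$. The hidden constants depend on
$\alpha$.}
Roychoudhury and Yadav~\cite{RY} give a sequential algorithm with $O(dn\log n)$
expected queries for maximum degree $d$. The last two algorithms both look for a
separator among the ancestors of a random vertex, by sorting a sample of these
ancestors and estimating their numbers of descendants.

For almost-trees of height $h$, Janardhanan and Reyzin~\cite{JR} use
$O(n\log^3 n+nh)$ sequential queries. Afshar and Goodrich~\cite[Theorems 8
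and~9]{AG} obtain $O(n\log n+nh)$ queries in $O(\log n)$ rounds w.h.p., with a
matching lower bound on queries. Most of their proof is spent on learning a
spanning tree. It uses a two-phase separator search, a procedure that filters
candidates along each path from the root, and two further procedures that find
roots and parents. These are analyzed with tail bounds for the gaps in a sample,
for estimated descendant counts, and for sums of geometric variables.

The closest precedent for our approach is the quicksort-like algorithm of
Emamjomeh-Zadeh and Kempe~\cite{EK} (see also~\cite[Section 3]{AGMO}). It splits
a binary tree using two random leaves, and joins the parts after the recursive
calls return. Its oracle is different: it names the closest pair among three
leaves. Ordering a digraph by recursively splitting at the set reachable from a
pivot is also a known idea~\cite{FHP,Schudy}.

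\subsection{Our Contributions}
In Section~\ref{sec:almost}, we prove the theorem of Afshar and Goodrich without
relying on any earlier result. The new part is the spanning tree algorithm,
which rests on two observations.

First, a separator does not have to be searched for. If $u,u',v$ are random
vertices, then with constant probability some vertex reaches $u$ and $u'$ but
not $v$, and every such vertex is a balanced separator. Second, the recursion
produces a topological order, from which the root and the parents can be read
off. One short procedure and two lemmas therefore replace all the procedures and
tail bounds listed above. The cross-edge step and the lower bound
follow~\cite{AG,JR}, and we include short proofs of both. As in~\cite{AG}, the
degree $d$ is fixed. The constant in our spanning tree bound is $O(d^4)$, which
is worse than what is known for trees~\cite{RY}.

Section~\ref{sec:more} gives two consequences that the main proof does not need.
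One is the multitree theorem of~\cite{AG}. The other is a bound in terms of the
number of extra edges, which Janardhanan and Reyzin~\cite[Section 4]{JR} asked
for.

\section{Preliminaries}

Throughout, $G=(V,E)$ is a DAG in which the in-degree and out-degree of each
vertex sum to at most a constant, $d$. A \emph{root} is a vertex of in-degree
$0$, and $G$ is \emph{rooted} if it has exactly one.

\begin{definition}[ancestry]
A vertex $x$ \emph{reaches} $y$ if there is a directed path, possibly of length
$0$, from $x$ to $y$. We write $D(x)$ for the set of vertices that $x$ reaches,
and $A(x)$ for the set of vertices that reach $x$. A \emph{topological order} of
$X\subseteq V$ is a list of $X$ in which no vertex reaches an earlier one.
\end{definition}

\begin{definition}[arborescence]
An \emph{arborescence on} $X\subseteq V$ is a subtree of $G$ with vertex set $X$
whose edges are directed away from one vertex, its root.
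\end{definition}

An edge $(x,y)$ is \emph{transitive} if a longer path also leads from $x$ to
$y$. Deleting such an edge changes no answer, so it cannot be
learned~\cite{WH}. As in~\cite{AG,JR}, we exclude these edges.

\begin{definition}[almost-tree]
An \emph{almost-tree} is a DAG without transitive edges that consists of an
arborescence on $V$ and one more edge, the \emph{cross-edge}. The \emph{height}
of a DAG is the largest number of edges on a directed path.
\end{definition}

\begin{definition}[$c$-narrow]
A DAG is \emph{$c$-narrow} if each set $A(u)$ is contained in the union of at
most $c$ directed paths.
\end{definition}

A rooted DAG with at most $c$ paths from the root to each vertex is $c$-narrow,
since every vertex of $A(u)$ lies on a path from the root to $u$. In particular,
rooted trees are $1$-narrow and almost-trees are $2$-narrow.

\section{Parallel Learning of Almost-Trees}\label{sec:almost}

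We first learn an arborescence and a topological order of any rooted $c$-narrow
DAG. For an almost-tree, two more rounds then find the remaining edge.

\subsection{Learning an Arborescence in a DAG}
Given a vertex set, $X$, the \textsf{learn-arborescence} method draws three
random vertices, $u,u',v\in X$. A \emph{pivot} is a vertex of $X$ that reaches
$u$ and $u'$ but not $v$. If there is no pivot, the method draws again.
Otherwise it takes any pivot, $w$, recurses on $X\setminus D(w)$ and
$X\cap D(w)$, and joins the two results by an edge into $w$ (see
Algorithm~\ref{alg:main}). The first call has $X=V$. The method does not need to
know $c$, $d$, $h$ or the root.

\begin{algorithm}[ht]
\caption{Learn a topological order and an arborescence}\label{alg:main}
\DontPrintSemicolon
\SetKwProg{Fn}{Function}{:}{}
\Fn{\textup{\textsf{learn-arborescence}}$(X)$}{
  \lIf{$X=\{x\}$}{\KwRet the list $(x)$ and the empty edge set}
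  \Repeat{some $w\in X$ reaches $u$ and $u'$ but not $v$}{
    Draw $u,u',v\in X$ independently and uniformly\;
    In one round, query $\pq(x,u)$, $\pq(x,u')$, $\pq(x,v)$ for all $x\in X$\;
  }
  In one round, query $\pq(w,x)$, $\pq(x,w)$ for all $x\in X$\label{line:split}\;
  In parallel, recurse on $X_1=X\setminus D(w)$ and $X_2=X\cap D(w)$,
    obtaining $(\sigma_1,T_1)$ and $(\sigma_2,T_2)$\;
  $p\gets$ the last vertex of $\sigma_1$ that reaches $w$
    \tcp*{known from Line~\ref{line:split}}
  \KwRet the list $\sigma_1\sigma_2$ and the edge set $T_1\cup T_2\cup\{(p,w)\}$\;
}
\end{algorithm}

\begin{definition}[piece]
A set $X\subseteq V$ is a \emph{piece} if one of its vertices, its root, reaches
all of $X$, and every directed path with both ends in $X$ lies in $X$.
\end{definition}

The root of a piece is unique because $G$ is acyclic. If $G$ is rooted, then $V$
is a piece.

\begin{lemma}\label{lem:correct}
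Called on a piece $X$, Algorithm~\ref{alg:main} recurses only on pieces, and its
output is a topological order of $X$ and an arborescence on $X$.
\end{lemma}

\begin{proof}
We use induction on $|X|$, the case $|X|=1$ being clear. Since $w$ does not
reach $v$, it does not reach the root, $r$, of $X$. Thus $r\in X_1$ and
$w\in X_2$. A path that enters $D(w)$ never leaves it. Hence $X_1$ and $X_2$ are
pieces, with roots $r$ and $w$, and by induction $\sigma_1\sigma_2$ is a
topological order of $X$.

The vertex $p$ exists because $r$ reaches $w$. Let $p'$ be the vertex just
before $w$ on a path from $p$ to $w$. Then $p'\in X$ because $X$ is a piece, and
$p'\notin D(w)$ because $G$ is acyclic. So $p'$ appears in $\sigma_1$, no earlier
than $p$, and reaches $w$. This forces $p'=p$. Therefore $(p,w)$ is an edge of
$G$, and it joins $T_1$ and $T_2$ into an arborescence on $X$. \qed
\end{proof}

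The next lemma is the reason that any pivot will do. A vertex of $A(u)$ with few
descendants is unlikely to reach $u'$, and one with few non-descendants is
unlikely to miss $v$. Along a path these events are nested, so we can rule them
all out at once. This is an elementary case of the $\eps$-net idea~\cite{HW}.
The walk that opens the proof is the standard separator argument
(compare~\cite[Theorem 6]{AG}). Put
\[
  \eps=\frac{1}{96\,c\,d^2}.
\]

\begin{lemma}\label{lem:pivot}
Let $X$ be a piece with $m\ge2$ vertices in a $c$-narrow DAG, and draw
$u,u',v\in X$ independently and uniformly. With probability at least $c\eps$, a
pivot exists and every pivot $w$ satisfies $|X\cap D(w)|\ge\eps m$ and
$|X\setminus D(w)|\ge\eps m$.
\end{lemma}

\begin{proof}
Write $D_X(x)=X\cap D(x)$. Starting at the root of $X$, move to a child $x\in X$
with $|D_X(x)|>m/2$ for as long as there is one. The walk stops at a vertex $z$
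with $|D_X(z)|>m/2\ge1$. Since $X$ is a piece, the at most $d$ children of $z$
in $X$ together reach the other $|D_X(z)|-1\ge|D_X(z)|/2>m/4$ vertices of
$D_X(z)$. So one of these children, $y$, has $m/(4d)<|D_X(y)|\le m/2$. It is a
pivot with probability at least
\[
  \frac1{4d}\cdot\frac1{4d}\cdot\frac12=3c\eps .
\]

Next, condition on any value of $u$. Every pivot lies on one of the $c$ paths
that cover $A(u)$. Let $P$ be one of them. The sets $D_X(x)$ for $x\in P\cap X$
are nested, so those of size less than $\eps m$ have a union of size less than
$\eps m$. Hence $u'$ lies in one of these small sets with probability at most
$\eps$. The sets $X\setminus D(x)$ for $x\in P\cap X$ are also nested, so $v$
lies in one of size less than $\eps m$ with probability at most $\eps$. If
neither event occurs, then every pivot $w$ on $P$ satisfies both inequalities,
because $u'\in D_X(w)$ and $v\in X\setminus D(w)$.

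Summing over the paths and averaging over $u$, the probability that some pivot
violates an inequality is at most $2c\eps$. Subtracting this from $3c\eps$
proves the lemma. \qed
\end{proof}

\begin{theorem}\label{thm:arb}
Algorithm~\ref{alg:main} learns a topological order and a spanning arborescence
of a rooted $c$-narrow DAG with $Q(n)\in O(cn\log n)$ and $R(n)\in O(c\log n)$
w.h.p.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:correct} gives correctness. At any time, the pieces that have not
been split partition $V$. In a \emph{phase}, each of them that has at least two
vertices runs the loop once and, if it finds a pivot, runs
Line~\ref{line:split} and splits. A phase costs at most two rounds and $5n$
queries. Once all pieces are single vertices, no more queries are asked.

Let $\Phi_i$ be the number of unordered pairs of distinct vertices that share a
piece after $i$ phases. By Lemma~\ref{lem:pivot}, whatever happened earlier, with
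probability at least $c\eps$ a piece of size $m\ge2$ loses at least
$\eps m\cdot m/2\ge\eps\binom m2$ of its pairs in the next phase. Therefore
$\mathrm{E}[\Phi_{i+1}]\le(1-c\eps^2)\,\mathrm{E}[\Phi_i]$, and Markov's
inequality gives
\begin{equation}\label{eq:tail}
  \Pr[\text{more than $L$ phases are needed}]
  =\Pr[\Phi_L\ge1]\le n^2e^{-c\eps^2L}.
\end{equation}
This is at most $n^{-\alpha}$ for
$L=\lceil(\alpha+2)\ln n/(c\eps^2)\rceil\in O(cd^4\log n)$. \qed
\end{proof}

\subsection{Learning a Cross-edge}
Let $G$ be an almost-tree, and let $T$ be the arborescence we have learned.
Since $G$ has $n$ edges, exactly one edge, $(s,t)$, is missing from $T$. Call a
pair $(y,x)$ \emph{new} if $y$ reaches $x$ in $G$ but not in $T$. The following
two rounds are essentially those of~\cite[Algorithm 4]{AG}, which builds
on~\cite{JR}. We use the topological order to interpret the answers.

\begin{enumerate}
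\item For each edge $(p,q)$ of $T$ and each $x$ that $p$ reaches in $T$, query
$\pq(q,x)$. Let $t^*$ be the earliest $x$ for which a new pair $(q,x)$ is found.
\item Query $\pq(y,t^*)$ for all $y\in V$. Let $s^*$ be the latest $y$ for which
$(y,t^*)$ is new, and return $(s^*,t^*)$.
\end{enumerate}

\begin{lemma}\label{lem:cross}
If $G$ has height $h$, these two rounds return $(s,t)$ using $O(nh)$ queries.
\end{lemma}

\begin{proof}
If $(y,x)$ is new, then a path from $y$ to $x$ uses $(s,t)$. So $y$ is no later
than $s$, and $x$ is no earlier than $t$. The pair $(s,t)$ is itself new, because
this edge is not transitive.

In $T$, the root reaches $t$ and $s$ does not. Hence the path in $T$ from the
root to $s$ has an edge $(p,q)$ such that $p$ reaches $t$ in $T$ and $q$ does
not. In $G$, the vertex $q$ reaches $t$ through $s$. So the first round finds the
new pair $(q,t)$, which gives $t^*=t$, and then the second gives $s^*=s$.

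Each $x$ is reached in $T$ by at most $h+1$ vertices, each with at most $d$
children. The two rounds thus ask at most $dn(h+1)+n$ queries. \qed
\end{proof}

\begin{theorem}[Afshar and Goodrich]\label{thm:main}
Given only its vertex set, one can learn the root and all edges of a fixed-degree
almost-tree of height $h$ with $Q(n)\in O(n\log n+nh)$ and $R(n)\in O(\log n)$
w.h.p. The output is always correct.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:arb} with $c=2$, and then Lemma~\ref{lem:cross}. The root
is the first vertex of the topological order. \qed
\end{proof}

\subsection{Lower Bound}
As in~\cite{AG}, optimality follows from a counting argument together with the
caterpillar construction of Janardhanan and Reyzin~\cite{JR}.

\begin{theorem}\label{thm:lower}
Fix $d\ge3$ and let $h\le n$. Let $\mathcal G$ be the class of almost-trees on
$V$ with degree at most $d$ and height at most $h$, and suppose it is nonempty.
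Any algorithm, deterministic or randomized, that learns each member of
$\mathcal G$ with probability at least $2/3$ asks $\Omega(n\log n+nh)$ queries in
expectation on some member.
\end{theorem}

\begin{proof}
Suppose it asks at most $Q$ queries in expectation on every member. If we allow
it only $6Q$ queries, it still succeeds with probability at least $1/2$, by
Markov's inequality. So for any family $\mathcal F\subseteq\mathcal G$, we can
fix its random choices to obtain a deterministic algorithm that asks at most $6Q$
queries and learns at least half of $\mathcal F$.

First let $\mathcal F$ consist of all relabelings of one member. An automorphism
fixes the root and sends every other vertex to a child of the image of its tree
parent. There are thus at most $d^n$ automorphisms, and
$|\mathcal F|\ge n!/d^n$. The algorithm has at most $2^{6Q}$ outputs, so
$Q\in\Omega(n\log n)$. This suffices if $h<4\log_2n$.

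Otherwise, let $\ell=\lfloor h/4\rfloor$. Build a tree, $T_0$, from a directed
path $z_1,\dots,z_\ell$ by giving each $z_i$ a leaf child, $y_i$, and hanging
below $z_\ell$ a heap-shaped binary tree, $B$, on the remaining
$n-2\ell\ge n/2$ vertices. Let $\mathcal F$ consist of the graphs obtained by
adding one edge $(y_i,b)$, where $b$ is a leaf of $B$. Then
$|\mathcal F|\ge\ell n/4$. These graphs have degree at most $3$ and height at
most $\ell+\log_2n\le h$. They have no transitive edge, since only $b$ has two
parents and neither parent reaches the other. So
$\mathcal F\subseteq\mathcal G$.

Adding $(y_i,b)$ to $T_0$ changes only the answer to $\pq(y_i,b)$. Run the
deterministic algorithm on $T_0$. It behaves identically on every member of
$\mathcal F$ whose added pair is not queried in this run, so it learns at most
$6Q+1$ members. Hence $6Q+1\ge\ell n/8$, and $Q\in\Omega(nh)$. \qed
\end{proof}

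\section{Learning Multitrees and Several Cross-edges}\label{sec:more}

\subsection{Multitrees}
A \emph{multitree} is a DAG with at most one directed path between any two
vertices. With $c=1$, Theorem~\ref{thm:arb} learns a rooted tree within the
bounds of~\cite{AGMO}. The reduction of~\cite[Section 3]{AG} then gives the
multitree theorem of that paper.

\begin{corollary}
A fixed-degree multitree with $a$ roots can be learned with
$Q(n)\in O(an\log n)$ and $R(n)\in O(a\log n)$ w.h.p.
\end{corollary}

\begin{proof}
Each set $D(v)$ induces a rooted tree, and so does each $A(v)$ once its edges are
reversed. A path between two vertices of either set stays in that set. So
Theorem~\ref{thm:arb} learns either tree, after one round to find its vertices.

While some vertex $v$ lies in no learned tree $D(r)$, learn the reversed tree on
$A(v)$ by swapping the arguments of each query. Any leaf, $r$, of this tree is a
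root of $G$ that has not been used yet. Learn the tree on $D(r)$. The process
ends after $a$ iterations, and every edge lies in the tree of some root. The
probability bound follows from~(\ref{eq:tail}) and a union bound over the
$2a\le2n$ runs. \qed
\end{proof}

\subsection{Several Cross-edges}
The two rounds of Lemma~\ref{lem:cross} can be repeated to find missing edges one
at a time, without knowing how many there are.

\begin{corollary}
Let $G$ be a fixed-degree DAG of height $h$ without transitive edges, consisting
of an arborescence on $V$ and $k\ge1$ more edges. Then $G$ can be learned with
$Q(n)\in O(k(n\log n+nh))$ and $R(n)\in O(k\log n)$ w.h.p.
\end{corollary}

\begin{proof}
Every vertex of $A(u)$ reaches, along tree edges, either $u$ or the tail of an
extra edge. So $G$ is $(k+1)$-narrow, and Theorem~\ref{thm:arb} gives a
topological order and an arborescence. Let $H$ be the graph of the edges learned
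so far, and run the two rounds with $H$ in place of $T$.

If $H=G$, no new pair is found and we stop. Otherwise, let $(s,t)$ be the missing
edge with the earliest head and, subject to that, the latest tail. For a new pair
$(y,x)$, any path from $y$ to $x$ uses a missing edge. So $x$ is no earlier than
$t$, and if $x=t$, then $y$ is no later than $s$. The pair $(s,t)$ is new, and
the second paragraph of the proof of Lemma~\ref{lem:cross} applies to any path in
$H$ from the root to $s$. The two rounds therefore return $(s,t)$. We add this
edge to $H$ and repeat.

The repetitions take $2k+1$ rounds. Every first-round query is a pair $(q,x)$ in
which $q$ is a child of a vertex of $A(x)$, and $|A(x)|\le(k+1)(h+1)$. If no
query is asked twice, the repetitions cost at most $dn(k+1)(h+1)+kn$ queries.
\qed
\end{proof}

\end{document}
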